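# Multiple-Try Metropolis: Weights and Step Sizes That Are Optimal up to Universal Constants

Claude

*Autonomous unpublished manuscript*

Liu, Liang, and Wong (2000) asked how to find an optimal weight function for the multiple-try Metropolis (MTM) sampler, and how its step size should depend on the target and on the number $k$ of tries. For an arbitrary target and proposal, we obtain from a convex program a weight whose spectral gap is at least one third that of any reversible rule choosing among $k$ such tries. For every log-concave target and every $k$, we then determine, up to universal constants, the shortest warm-start mixing time of any such rule with Gaussian random-walk tries. The minimum, taken over all weights, proposal covariances, and dependence among the tries, has order $\sigma_k^{-2}$. Here $\sigma_k$ is the standardized step size, capped at 1, at which the mean Hellinger affinity between the target and its translate falls to $1/(2k)$. An explicit weight attains this order. So does a sampler with dependent tries that, given the target covariance and $\sigma_k$, uses only density values. The proof uses the recently established Kannan–Lovász–Simonovits inequality.

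KEY WORDS: Hellinger affinity; Log-concave distribution; Markov chain Monte Carlo; Mixing time; Multiple-try Metropolis; Optimal scaling; Spectral gap.

## 1. INTRODUCTION

A Metropolis sampler must take short steps if its proposals are to be accepted. The MTM sampler of Liu, Liang, and Wong (2000), hereafter LLW, eases this restriction by drawing $k$ candidates and selecting one according to weights. The weights contain a nearly arbitrary symmetric function $\lambda(x,y)$. LLW left two questions open: whether and how an optimal $\lambda$ can be found for a given problem (their Sec. 2), and how the step size, $k$, and the shape of the target jointly determine efficiency (their Sec. 3.2).

Later work has mostly treated particular weights and targets. Bédard, Douc, and Moulines (2012) found diffusion limits for product targets with $k$ fixed. Chang et al. (2022) and Gagnon, Maire, and Zanella (2023) introduced locally balanced weights. Caprio, Power, and Wang (2025) compared MTM with its limit as $k\to\infty$ and analyzed the Gaussian case.

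The closest work is that of Pozza and Zanella (2024), who considered all reversible rules that choose among $k$ tries. They proved that such a rule gains at most a factor $k$ over Metropolis–Hastings. For spherical Gaussian tries and a smooth, strongly log-concave target with condition number $\kappa$ in dimension $d$, they bounded its spectral gap by $C\kappa(\log k+\log d)^2/d$. Their simulations suggested growth like $\log k$. These are upper bounds, and they do not identify a best rule.

We answer both questions of LLW up to universal constants, the first for arbitrary targets and the second for log-concave targets with Gaussian random-walk tries. The main result, Theorem 2, gives matching bounds *for each individual target*, with no smoothness assumption and no limit in $d$ or $k$. By comparison, the usual nonasymptotic bounds for $k=1$ concern the worst case over a class (Lovász and Vempala 2007; Andrieu et al. 2024).

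The choice of $\lambda$ turns out to matter. On the cube, with spherical Gaussian tries and $k\le e^d$, the classical and locally balanced weights need at least order $d^2$ iterations. The weight proposed here needs order $d^2/\log^2(2k)$.

Section 2 treats the general weight problem. Section 3 states the main theorem, Section 4 develops two inequalities for the affinity, and Section 5 proves the theorem. Section 6 gives examples and shows that $\log(2k)/d$ is the correct order in the setting of Pozza and Zanella, for fixed $\kappa$ and $k\le e^d$. Section 7 discusses the scope of the results. Throughout, $c$ and $C$ denote positive universal constants.

## 2. GENERAL CHOICE OF THE WEIGHT FUNCTION

Let the target $\pi(x)$ and the proposal $T(x,y)$ be densities with respect to a common $\sigma$-finite measure. A *$k$-try rule* is a $\pi$-reversible transition $P$ of the following form. From $x$, it draws $y_1,\dots,y_k$, each with marginal law $T(x,\cdot)$, and then moves to one of them or stays at $x$. The tries may be dependent, and the choice may use complete knowledge of $\pi$.

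The *flow* of $P$ is the symmetric function $F(x,y)=\pi(x)P(x,y)$, $x\ne y$. It determines

$$
\mathcal E(f)=\tfrac12\iint F(x,y)\{f(x)-f(y)\}^2\,dx\,dy,\qquad \operatorname{Gap}(F)=\inf_f\frac{\mathcal E(f)}{\operatorname{var}_\pi f}.
$$

MTM is the following $k$-try rule, in which $w(x,y)=\pi(x)T(x,y)\lambda(x,y)$.

1. Draw $y_1,\dots,y_k$ independently from $T(x,\cdot)$. Choose $y$ among them with probabilities proportional to $w(y_j,x)$.
2. Draw $x_1^*,\dots,x_{k-1}^*$ independently from $T(y,\cdot)$, and put $x_k^*=x$.
3. Move to $y$ with probability $\min\{1,\sum_jw(y_j,x)/\sum_jw(x_j^*,y)\}$.

We allow zero weights, and the chain stays put if all trial weights vanish. By equation (4) of LLW, the flow is

$$
F_\lambda(x,y)=k\,\pi(x)T(x,y)w(y,x)\;E\frac1{\max\{w(y,x)+S,\;w(x,y)+S'\}},\tag{1}
$$

where $S=\sum_{j<k}w(y_j,x)$ and $S'=\sum_{j<k}w(x_j^*,y)$ are formed from independent draws.

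Let $\mathcal F_k$ be the convex set of nonnegative symmetric functions $F$, zero on the diagonal, that satisfy

$$
F(x,y)\le k\,\pi(x)T(x,y),\qquad \int F(x,y)\,dy\le\pi(x).\tag{2}
$$

The flow of every $k$-try rule lies in $\mathcal F_k$, by a union bound over the tries. This is the observation behind theorem 1 of Pozza and Zanella (2024). We prove a converse.

**Theorem 1.** For $F\in\mathcal F_k$, define

$$
\lambda_F(x,y)=\frac{F(x,y)}{\pi(x)T(x,y)\,\pi(y)T(y,x)},
$$

with $0/0=0$. Then MTM with this weight function and $n$ tries has flow at least

$$
\frac{F}{1+k/n+\sqrt{k/(2n)}}.
$$

For $n=k$, its flow is at least $F/3$.

*Proof.* We have $w(y,x)=F(x,y)/\{\pi(x)T(x,y)\}$. By (2), this weight is at most $k$, and its mean under $T(x,\cdot)$ is at most 1. With $n$ tries, $S$ and $S'$ therefore have means at most $n$ and variances at most $nk$. Hence

$$
E\max(S,S')\le n+\tfrac12E|(S-ES)-(S'-ES')|\le n+\sqrt{nk/2}.
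$$

Apply Jensen's inequality to (1), with $n$ in place of $k$. ∎

Thus a weight that is optimal within a factor of 3 is found by maximizing the concave function $\operatorname{Gap}(F)$ over $\mathcal F_k$ and taking $\lambda_F$. A maximizer exists: the densities of these flows with respect to the Metropolis–Hastings flow form a weak-\* compact set, on which the gap is upper semicontinuous. On a finite space, this is the semidefinite program of Boyd, Diaconis, and Xiao (2004) with capacity constraints added.

In particular, neither dependent tries nor a different acceptance rule can improve the gap of the best MTM by more than a factor of 3. The program itself is usually intractable, so we next look for an explicit solution.

## 3. CALIBRATION FOR LOG-CONCAVE TARGETS

Let $\pi$ be any log-concave density on $\mathbb R^d$, with covariance $\Sigma$. Define

$$
\rho(v)=-\log\int\sqrt{\pi(x)\pi(x+v)}\,dx,\qquad B(\Gamma)=E\,e^{-\rho(v)},\quad v\sim N(0,\Gamma),
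$$

and

$$
\beta(\sigma)=-\log B(\sigma^2\Sigma),\qquad \sigma_k=\sup\{\sigma\le1:\beta(\sigma)\le\log(2k)\}.\tag{3}
$$

By Plancherel's formula for $\sqrt\pi$, the affinity $B(\sigma^2\Sigma)$ is the Laplace transform, in $\sigma^2$, of a probability measure. So $\beta$ is continuous, nondecreasing, and concave in $\sigma^2$, with $\beta(0)=0$.

### 3.1 Two Samplers

Fix $\sigma$, put $t=\sigma^2/2$, and let $\pi_t$ be the density of $\pi*N(0,t\Sigma)$. In both samplers, each try has law $T(x,\cdot)=N(x,\sigma^2\Sigma)$.

**Midpoint-weighted MTM.** Use independent tries and $\lambda^*(x,y)=g(x,y)/T(x,y)$, where

$$
g(x,y)=E\frac1{\pi_t(\zeta)},\qquad \zeta\sim N\Big(\frac{x+y}2,\frac t2\Sigma\Big).\tag{4}
$$

The expectation is finite, because Jensen's inequality bounds $\pi_t$ below by a multiple of a Gaussian density with covariance $t\Sigma$. A try $y$ receives weight $\pi(y)g(x,y)$, which is its density divided by a smoothed density at the midpoint.

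**Common-center sampler** (Tjelmeland 2004).

1. Draw $z\sim N(x,t\Sigma)$.
2. Draw $y_1,\dots,y_k$ independently from $N(z,t\Sigma)$.
3. Choose the next state from $x,y_1,\dots,y_k$ with probabilities proportional to $\pi$.

These tries are exchangeable, as in Section 3.1 of LLW. As $k\to\infty$, both samplers tend to the proximal sampler of Lee, Shen, and Tian (2021). Kook, Vempala, and Zhang (2024) studied a related scheme with a capped number of tries for convex bodies.

### 3.2 The Optimal Mixing Time

Let $\tau_P(M,\varepsilon)$ be the number of steps that the lazy chain $(I+P)/2$ needs to come within total variation $\varepsilon$ of $\pi$ from every initial density bounded by $M\pi$. Write $\tau_P=\tau_P(2,1/4)$.

**Theorem 2.** There are universal constants $c,c_0,C>0$ such that the following hold for every $d\ge1$, every log-concave density $\pi$ on $\mathbb R^d$, and every $k\ge1$.

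(a) Let $T(x,y)=q(y-x)$. Suppose that $q$ is either a centered Gaussian density with arbitrary covariance, or any density depending on $v$ only through $v^\top\Sigma^{-1}v$. Then every $k$-try rule satisfies

$$
\tau_P\ge c\,\sigma_k^{-2}.
$$

(b) With $\sigma=c_0\sigma_k$, both samplers of Section 3.1 satisfy

$$
\tau_P(M,\varepsilon)\le C(M/\varepsilon)^6\,\sigma_k^{-2}\qquad(M\ge1,\ 0<\varepsilon<1).
$$

The second family in (a) includes randomized step sizes and the random-ray sampler of LLW, in standardized coordinates.

Let $\tau_k^*$ be the infimum of $\tau_P$ over the rules in (a). The theorem says that $\tau_k^*\asymp\sigma_k^{-2}$, which also bounds the benefit of extra tries.

**Corollary 1.** For every log-concave target,

$$
c\min\{\tau_1^*,\log(2k)\}\le\tau_1^*/\tau_k^*\le C\log^3(2k).
$$

*Proof.* Concavity of $\beta$ in $\sigma^2$ gives $\sigma_k^2\ge\min\{1,\sigma_1^2\log_2(2k)\}$. If $\sigma_1<1$, Lemma 2 below gives $\log2\le C(\sigma_1/\sigma_k)^{2/3}\log(2k)$. If $\sigma_1=1$, then $\sigma_k=1$. ∎

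### 3.3 Facts Used in the Proof

Theorem 2 is affinely invariant. In Sections 4 and 5 we therefore take $\pi$ to have mean 0 and covariance $I$, and we write $\phi_t$ for the $N(0,tI)$ density. We use the following known results.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa 1973). Hence $\rho$ is convex. It is also even and nonnegative, with $\rho(0)=0$.
- **(F2)** A density proportional to $\phi_t(x-z)$ times a log-concave function has covariance at most $tI$ (Brascamp and Lieb 1976).
- **(F3)** The $N(0,\Gamma)$ expectation of an even log-concave function is nonincreasing in $\Gamma$ (Anderson 1955). This applies to $B(\Gamma)$.
- **(F4)** A centered log-concave variable of variance 1 has density at most 1 and fourth moment at most $C$ (Lovász and Vempala 2007).
- **(F5)** If $\mu$ is log-concave with covariance at most $3I$, then for locally Lipschitz $u$,

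$$
\operatorname{var}_\mu u\le C\,E_\mu|\nabla u|^2,\qquad E_\mu|u-\operatorname{med}_\mu u|\le C\,E_\mu|\nabla u|.
$$

The first inequality in (F5) is the Kannan–Lovász–Simonovits inequality (Bizeul, Klartag, and Lehec 2026, thm. 1.1). The second is equivalent to it up to constants (see Milman 2009). If one uses instead the earlier bound of Klartag (2023), with $C\log d$ in the first inequality, our proofs give Theorem 2 up to powers of $\log d$.

## 4. TWO PROPERTIES OF THE AFFINITY

Let $X\sim\pi$ and $Z\mid X\sim N(X,tI)$, where $t=\sigma^2/2$. Define

$$
R(z)=E\Big[\frac{\pi(X)}{\pi_t(z)}\,\Big|\,Z=z\Big],\qquad h(z)=E\Big[\log\frac{\pi(X)}{\pi_t(z)}\,\Big|\,Z=z\Big],\qquad H=Eh(Z).
$$

Then $h(z)$ is the Kullback–Leibler (KL) divergence of the law of $X$ given $Z=z$ from $N(z,tI)$, and $0\le h\le\log R$.

Divergences of this kind govern how many draws an importance sampler needs (Chatterjee and Diaconis 2018). The affinity, in contrast, will limit how often *any* rule can move. Log-concavity ties the two together.

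**Lemma 1.** $E\sqrt{R(Z)}\le e^{2\beta(\sigma)}$, and hence $H\le4\beta(\sigma)$.

*Proof.* Write $\pi=e^{-V}$, with $V$ convex and lower semicontinuous. For $p>0$, put

$$
m(z,p)=p^{-1}\log(e^{-pV}*\phi_t)(z).
$$

When $V$ is Lipschitz, the variational formula of Boué and Dupuis (1998) and Borell (2000) gives

$$
-m(z,p)=\inf_b E\Big[V\Big(z+W_t+\int_0^tb_s\,ds\Big)+\frac1{2p}\int_0^t|b_s|^2ds\Big].
$$

Here $W$ is Brownian motion, and $b$ ranges over adapted square-integrable processes. The expression being minimized is jointly convex in $(z,p,b)$, so $m$ is jointly concave. (Concavity in $p$ appears in Chen 2023.) A general $V$ is an increasing limit of Lipschitz convex functions that are uniformly bounded below, so the conclusion extends by dominated convergence.

By (F1), $\Psi(p)=\log\int e^{m(z,p)}dz$ is concave. Directly from the definitions,

$$
\Psi(1/2)=-\beta(\sigma),\qquad\Psi(1)=0,\qquad\Psi(2)=\log E\sqrt{R(Z)}.
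$$

Concavity gives $\Psi(2)\le2\beta(\sigma)$, and Jensen's inequality gives $H\le2\Psi(2)$. ∎

The next lemma shows that shortening the step by a fixed factor reduces $\beta$ by a fixed factor, whatever the target.

**Lemma 2.** For $0<\sigma\le1$ and $0<\varepsilon\le1$,

$$
\beta(\varepsilon\sigma)\le C\varepsilon^{2/3}\beta(\sigma).
$$

*Proof.* We construct a random shift with small expected $\rho$, and then average copies of it to make it nearly Gaussian. The averaging step adapts the martingale method of Eldan, Mikulincer, and Zhai (2020).

*Step 1: the shift.* Given $Z$, let $Y$ be a conditionally independent copy of $X$, and put $v=Y-X$. Let $p(x\mid v)$ be the conditional density of $X$. Jensen's inequality gives

$$
\rho(v)\le E\Big[\log\frac{p(X\mid v)}{\sqrt{\pi(X)\pi(Y)}}\,\Big|\,v\Big].
$$

Both $X$ and $Y$ have law $\pi$, so the expectation of the right side is the mutual information of $X$ and $v$. This is at most $E\,\mathrm{KL}\{\mathcal L(Y\mid X)\,\|\,N(X,2tI)\}$. Given $X$, these two laws are mixtures, over the same $Z\sim N(X,tI)$, of $\mathcal L(Y\mid Z)$ and $N(Z,tI)$. Convexity of KL therefore yields

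$$
E\rho(Y-X)\le H.\tag{5}
$$

*Step 2: a martingale representation.* Let $Z_s$, $0\le s\le t$, be Brownian motion started at $X$, with $Z_t=Z$. Put

$$
\mu_s(z)=E(X\mid Z_s=z)=z+s\nabla\log\pi_s(z),\qquad Q_s=\nabla\mu_s(Z_s)=s^{-1}\operatorname{cov}(X\mid Z_s).
$$

By (F2), $0\preceq Q_s\preceq I$. For a unit vector $e$, it follows that $\operatorname{var}\{e\cdot\mu_s(Z_s)\}\ge1-s\ge1/2$. Applying (F5) to $\pi_s$ gives $E|Q_se|^2\ge a^2$ for a universal $a\in(0,1]$. Thus

$$
G_s:=(EQ_s^2)^{1/2}\succeq aI.\tag{6}
$$

The Fisher information of $\pi_s$ is $E\operatorname{tr}(I-Q_s)/s$, and $H$ is the entropy of $Z$ minus that of $X$. De Bruijn's identity gives

$$
\int_0^tE\operatorname{tr}(I-Q_s)\,\frac{ds}s\le2H.\tag{7}
$$

The reversed process $Z_{t-u}$ is a diffusion with drift $\nabla\log\pi_{t-u}$, driven by a Brownian motion $W$. The process $\mu_{t-u}(Z_{t-u})$ is a martingale converging to $X$. By Itô's formula,

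$$
X-\mu_t(Z)=\int_0^tQ_{t-u}\,dW_u.
$$

We generate $Y$ from the same $Z$ by a conditionally independent reversed path, with matrices $Q_s'$.

*Step 3: averaging.* Take $n$ independent copies of this construction, and let $U=(2n)^{-1/2}\sum_i(Y_i-X_i)$. On an enlarged space there is a Brownian motion $\widetilde W$ such that

$$
U=\int_0^tA_{t-u}\,d\widetilde W_u,\qquad A_s=\Big\{\frac1{2n}\sum_i\big(Q_{i,s}^2+(Q'_{i,s})^2\big)\Big\}^{1/2}.
$$

Let $\|\cdot\|$ denote the Frobenius norm. Take the inner product of the identity $A^2-G^2=A(A-G)+(A-G)G$ with $A-G$. By (6), this gives $\|A_s-G_s\|\le a^{-1}\|A_s^2-G_s^2\|$. Since $A_s^2$ is an average of $n$ independent terms with mean $G_s^2$,

$$
E\|A_s-G_s\|^2\le\frac{E\|I-Q_s^2\|^2}{a^2n}\le\frac{4E\operatorname{tr}(I-Q_s)}{a^2n}.\tag{8}
$$

Define the adapted process

$$
b_u=\int_0^u\frac{A_{t-r}-G_{t-r}}{t-r}\,d\widetilde W_r.
$$

Stochastic Fubini gives $U=\int_0^tG_{t-u}(d\widetilde W_u+G_{t-u}^{-1}b_u\,du)$. The KL divergence of Brownian motion with an adapted drift from Wiener measure is at most half the expected integrated squared drift (Lehec 2013). Put $\Lambda=\int_0^tG_s^2\,ds\succeq a^2tI$. The Itô isometry, (7), and (8) give

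$$
\mathrm{KL}\{\mathcal L(U)\,\|\,N(0,\Lambda)\}\le\frac1{2a^2}\int_0^tE\|A_s-G_s\|^2\,\frac{ds}s\le\frac{4H}{a^4n}.
$$

*Step 4: conclusion.* Let $\bar v=n^{-2}\sum_i(Y_i-X_i)=\sqrt2\,n^{-3/2}U$. Convexity of $\rho$, together with $\rho(0)=0$ and (5), gives $E\rho(\bar v)\le H/n$. The matrix $\Gamma=2n^{-3}\Lambda$ is at least $a^2\sigma^2n^{-3}I$. By (F3), the Gibbs variational inequality, and Lemma 1,

$$
\beta(a\sigma n^{-3/2})\le-\log B(\Gamma)\le E\rho(\bar v)+\mathrm{KL}\{\mathcal L(\bar v)\,\|\,N(0,\Gamma)\}\le\frac{C\beta(\sigma)}n.
$$

For $\varepsilon\le a$, take $n=\lfloor(a/\varepsilon)^{2/3}\rfloor$. For $\varepsilon>a$, monotonicity of $\beta$ suffices. ∎

We record one consequence:

$$
\min\{1,k^3e^{-\beta(\sigma)}\}\le C(\sigma_k/\sigma)^4,\qquad0<\sigma\le1.\tag{9}
$$

This is trivial for $\sigma\le\sigma_k$. Otherwise $\beta(\sigma_k)=\log(2k)$, and Lemma 2 gives $k^3e^{-\beta(\sigma)}\le(2k)^{3-c(\sigma/\sigma_k)^{2/3}}$, which implies (9).

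## 5. PROOF OF THE CALIBRATION THEOREM

### 5.1 The Lower Bound

Let $D$ be the displacement in one stationary step of a $k$-try rule. In any orthonormal coordinates,

$$
\tau_P\ge\frac1{64\,ED_i^2}\qquad\text{for each }i.\tag{10}
$$

To see this, let $f(x)$ be $8(x_i-b)$ truncated to $[-1,1]$, with $b$ chosen so that $E_\pi f=0$. By (F4), $E_\pi f^2\ge3/4$. Start the lazy chain $\bar P$ from $(1+f)\pi$. By the spectral theorem, its distance from $\pi$ after $n$ steps is at least

$$
\tfrac12\langle f,\bar P^nf\rangle_\pi\ge\tfrac12\big\{\tfrac34-\tfrac n2\mathcal E(f)\big\}\ge\tfrac38-8n\,ED_i^2.
$$

This proves (10). It remains to find a coordinate with $ED_i^2\le C\sigma_k^2$.

By (2) and symmetry, $F(x,y)\le k\,q(y-x)\sqrt{\pi(x)\pi(y)}$. Away from 0, therefore,

$$
\Pr(D\in dv)\le k\,e^{-\rho(v)}q(v)\,dv.\tag{11}
$$

**Gaussian tries.** Work in an eigenbasis of the proposal covariance $\Gamma$, with eigenvalues $\gamma_1\le\dots\le\gamma_d$. Put $\Delta=\min_iED_i^2\le4$. Since $D$ is either zero or one of the $k$ increments, $ED_i^4\le3k\gamma_i^2$. Together with (11), this gives

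$$
ED_i^2\le\{ED_i^4\,\Pr(D\ne0)\}^{1/2}\le2k\gamma_iB(\Gamma)^{1/2}.\tag{12}
$$

For any index set $\mathcal I$, we also have

$$
\sum_{i\in\mathcal I}ED_i^2/\gamma_i\le2|\mathcal I|+4\log k.\tag{13}
$$

Indeed, the left side is at most the expected maximum of $k$ chi-squared variables, and $E\exp(\chi_m^2/4)=2^{m/2}$.

Take $\mathcal I=\{i:\gamma_i<\Delta/4\}$. Then (13) gives $\sum_{\mathcal I}\Delta/\gamma_i\le8\log k$. Let $\Gamma'$ be obtained by raising these eigenvalues to $\Delta/4$. The $N(0,\Gamma)$ density is at most the $N(0,\Gamma')$ density multiplied by

$$
\prod_{i\in\mathcal I}\Big(\frac{\Delta}{4\gamma_i}\Big)^{1/2}\le\exp\Big(\sum_{i\in\mathcal I}\frac{\Delta}{8\gamma_i}\Big)\le k.
$$

Put $r^2=\min\{1,\max(\gamma_1,\Delta/4)\}$. Since $\Gamma'\succeq r^2I$, (F3) gives $B(\Gamma)\le ke^{-\beta(r)}$.

By (F4), $ED_1^4\le C$, and so $ED_1^4\le Ckr^4$. The first inequality in (12) now gives $\Delta\le Cr^2\{k^3e^{-\beta(r)}\}^{1/2}$. We also have $\Delta\le4r^2$. By (9), $\Delta\le C\sigma_k^2$.

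**Rotation-invariant tries.** Let $b(r)$ be the average of $e^{-\rho}$ over the sphere of radius $r$. It is nonincreasing, so Markov's inequality gives $e^{-\beta(\sigma)}\ge b(\sigma\sqrt{2d})/2$. By (11),

$$
\Pr(|D|^2>2d\sigma^2)\le\min\{1,2ke^{-\beta(\sigma)}\}.
$$

We integrate this bound over $\sigma\le1$ using (9). On the event $|D|^2>2d$, we use Cauchy–Schwarz and $E|D|^4\le Cd^2$. This gives

$$
\frac{E|D|^2}{2d}\le\int_0^12\sigma\min\{1,C(\sigma_k/\sigma)^4\}\,d\sigma+C\sigma_k^2\le C'\sigma_k^2.
$$

Part (a) follows from (10).

### 5.2 The Upper Bound

Both samplers have flow at least

$$
F_0(x,y)=\int\phi_t(x-z)\phi_t(y-z)\,\frac{k\,\pi(x)\pi(y)}{\pi(x)+\pi(y)+2k\pi_t(z)}\,dz.\tag{14}
$$

For the common-center sampler, the exact flow is the expectation of this expression with $2k\pi_t(z)$ replaced by $\sum_{j<k}\pi(y_j)$. That flow is symmetric, and Jensen's inequality gives (14).

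For midpoint-weighted MTM, we use the identity

$$
\phi_t(x-z)\phi_t(y-z)=T(x,y)\,\phi_{t/2}\{z-(x+y)/2\}.
$$

It shows that the weight $\pi(y)g(x,y)$ has mean 1 under $T(x,\cdot)$. By (1) and Jensen's inequality, the flow is at least

$$
kT(x,y)\pi(x)\pi(y)\,\frac{g}{\{\pi(x)+\pi(y)\}g+2k}.
$$

The last factor is concave in $g$, so (4) and a second use of Jensen's inequality give (14).

Part (b) now rests on the following lemma.

**Lemma 3.** Let $\sigma\le1$ and $K\ge\max\{k,16,e^{8\beta(\sigma)}\}$. If a reversible chain has flow at least $F_0$, then every $f:\mathbb R^d\to[0,M]$ satisfies

$$
\inf_mE_\pi|f-m|\le C\Big\{\frac{K\mathcal E(f)}{k\sigma^2}\Big\}^{1/2}+MK^{-1/4}.
$$

*Proof.* Discarding a small set of unfavorable states could cut the space in two. We avoid this by truncating in a way that preserves log-concavity. Define

$$
J(x,z)=\phi_t(x-z)\min\{\pi(x),K\pi_t(z)\},\qquad \int J(x,z)\,dx=\theta(z)\pi_t(z).
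$$

Here $J$ is jointly log-concave and $0<\theta\le1$.

Let $p(z)=\Pr\{\pi(X)>K\pi_t(z)\mid Z=z\}$. Markov's inequality gives $p\le\min(1,R/K)$. Using Lemma 1 and $\log R\le4R^{1/4}$, we obtain

$$
1-\iint J\le Ep(Z)\le K^{-1/2}E\sqrt R\le K^{-1/4},\qquad E(p\log R)\le4K^{-1/4}E\sqrt R\le4.\tag{15}
$$

Thus $\theta\pi_t$ is log-concave, has mass at least $1/2$, and is at most $\pi_t$. After normalization, its covariance is at most $2(1+t)I\preceq3I$, so (F5) applies to it.

Let $u(z)$ and $s(z)^2$ be the mean and variance of $f$ under the density proportional to $J(\cdot,z)$. The fraction in (14) increases with both $\pi(x)$ and $\pi(y)$. Its integrand is therefore at least $kJ(x,z)J(y,z)/\{4K\pi_t(z)\}$, and so

$$
\mathcal E(f)\ge\frac k{4K}\,E\{\theta(Z)^2s(Z)^2\}.\tag{16}
$$

The function $u$ is locally Lipschitz. For almost every $z$, its gradient is the conditional covariance of $f$ with

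$$
\nabla_z\log J(x,z)=\frac{x-z}t+\mathbf 1\{\pi(x)>K\pi_t(z)\}\,\nabla\log\pi_t(z).
$$

By (F2), the first term contributes a vector of length at most $s/\sqrt t$. Truncation lowers the conditional probability of the event in the second term, so that term contributes at most $s\sqrt p\,|\nabla\log\pi_t|$.

A law with mean $\mu$ has KL divergence at least $|\mu-z|^2/(2t)$ from $N(z,tI)$. Hence $|\nabla\log\pi_t|^2\le2h/t\le2(\log R)/t$, and

$$
|\nabla u|^2\le\frac{2s^2}t(1+2p\log R).
$$

Let $m\in[0,M]$ be a median of $u$ under the normalized $\theta\pi_t$. By (F5), Cauchy–Schwarz, and (15),

$$
E(\theta|u-m|)\le C\,E(\theta|\nabla u|)\le C\{E(\theta^2s^2)/t\}^{1/2}.
$$

Finally, splitting $\pi(x)\phi_t(x-z)$ into $J$ and the remainder gives

$$
E_\pi|f-m|\le E(\theta s)+E(\theta|u-m|)+MK^{-1/4}.
$$

The lemma follows from (16). ∎

By Lemma 2, we can choose $c_0\le1$ so that $\sigma=c_0\sigma_k$ satisfies $8\beta(\sigma)\le\log(2k)$. Take $K=\max\{2k,(2M/\varepsilon)^4\}$.

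Let $f_n\in[0,M]$ be the density, relative to $\pi$, of the lazy chain after $n$ steps. The lazy chain has spectrum in $[0,1]$, so $\mathcal E(f_n)\le E_\pi f_0^2/n\le M/n$. Its total variation distance from $\pi$ is

$$
\tfrac12E_\pi|f_n-1|\le\inf_mE_\pi|f_n-m|\le C\Big(\frac{KM}{k\sigma^2n}\Big)^{1/2}+\frac\varepsilon2.
$$

Since $K/k\le16(M/\varepsilon)^4$, part (b) follows. ∎

## 6. EXAMPLES

### 6.1 Product Targets

For a product target, $\beta$ is a sum of one-dimensional terms. The table gives their orders for $\sigma\le1$, and the resulting optimal mixing times for $k\le e^d$. The constants in the second row depend on $a$.

| Coordinate distribution | $\beta(\sigma)$ | $\tau_k^*$ |
|---|---|---|
| Gaussian | $d\sigma^2$ | $d/\log(2k)$ |
| Gamma with shape $a\in(1,2)$ | $d\sigma^a$ | $\{d/\log(2k)\}^{2/a}$ |
| Uniform | $d\sigma$ | $\{d/\log(2k)\}^2$ |

In the first row, $B=(1+\sigma^2/4)^{-d/2}$. In the other two, the squared Hellinger distance between a coordinate density and its shift by a small $v$ has order $|v|^a$ and $|v|$, respectively.

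### 6.2 Failure of the Usual Weights on the Cube

For a symmetric proposal, MTM (II) of LLW and the locally balanced samplers weight a try using only $\pi(x)$ and $\pi(y)$. On a uniform target, they give equal weights to tries inside the support and zero weight to the rest.

**Theorem 3.** Let $\pi$ be uniform on $[-\sqrt3,\sqrt3]^d$, and let $k\le e^d$. For every $\sigma$, MTM with independent $N(x,\sigma^2I)$ tries and these equal weights has $\tau_P\ge cd^2$.

*Proof.* We may assume that $d\ge2$. Let $\ell(x)=\prod_i\ell_1(x_i)$ be the probability that a try lands in the cube. In (1), $S$ is binomial with parameters $k-1$ and $\ell(x)$, so $E\{k/(1+S)\}\le1/\ell(x)$. The same bound holds at $y$. Hence

$$
F(x,y)\le\frac{\pi(x)T(x,y)}{\sqrt{\ell(x)\ell(y)}}.
$$

The right side is a product over coordinates. Each factor has total mass

$$
1-\frac1{4\sqrt3}\iint_{[-\sqrt3,\sqrt3]^2}\phi_{\sigma^2}(u-v)\{\ell_1(u)^{-1/2}-\ell_1(v)^{-1/2}\}^2\,du\,dv.
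$$

This mass is at most $1-c\sigma$ for $\sigma\le20$. For small $\sigma$, take $u$ within $\sigma/10$ of an endpoint and $v$ at distance between $\sigma$ and $2\sigma$ from it. There $\ell_1(u)\le.54$ and $\ell_1(v)\ge.8$, so this region contributes order $\sigma$. For the remaining values of $\sigma$, use continuity and the fact that $\ell_1$ is not constant.

Since $\ell_1\ge c$ when $\sigma\le20$, we obtain $ED_1^2\le C\sigma^2(1-c\sigma)^{d-1}\le C/d^2$. When $\sigma>20$, we have $\ell\le e^{-2d}$, and so $ED_1^2\le12e^{-d}$. Now apply (10). ∎

### 6.3 Spectral Gaps for Smooth Targets

For smooth, strongly log-concave targets we can also control the full spectral gap.

**Theorem 4.** Let $d\ge16$ and $k\le e^d$. Suppose that $\pi=e^{-V}$, with $\alpha I\preceq\nabla^2V\preceq LI$ and $\kappa=L/\alpha<\infty$. Let $\operatorname{Gap}_k(\pi)$ be the supremum of the gap over all $\sigma$ and all $k$-try rules with $T(x,\cdot)=N(x,\sigma^2I)$. Then

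$$
\frac{c\log(2k)}{\kappa d}\le\operatorname{Gap}_k(\pi)\le\frac{C\kappa\log(2k)}d.
$$

The lower bound is achieved by the common-center sampler with spherical steps, and also by MTM with a suitable $\lambda$. For some Gaussian target in this class, $\operatorname{Gap}_k(\pi)\le C\log(2k)/(\kappa d)$.

*Proof.* Run the common-center sampler with $I$ in place of $\Sigma$ and $t=\log(2k)/(4Ld)$. Call an increment $v$ *favorable* if $v\cdot\nabla V(x)\le0$ and $|v|^2\le2td$. An $N(0,tI)$ increment is favorable with probability at least $1/4$.

If $z-x$ and $y_j-z$ are both favorable, then $\pi(y_j)\ge\pi(x)/(2k)$. When $N$ tries are of this kind, the chain moves with probability at least $N/(3k)$. It therefore moves with probability at least $1/48$ from every $x$.

Suppose that $|x-x'|\le\sqrt t/50$ and $\pi(x')\le\pi(x)$. The two centers, and then the tries, can be coupled to agree except with probability $1/125$. When they agree, each try is at least as likely to be selected from $x'$ as from $x$. Thus $\|P(x,\cdot)-P(x',\cdot)\|_{\rm TV}\le.99$.

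For a reversible chain with an $\alpha$-strongly log-concave target, such a bound at all distances up to $r$ implies a gap of at least $c\min(1,\alpha r^2)$ (Andrieu et al. 2024). This proves the lower bound, and Theorem 1 transfers it to MTM.

For the upper bounds, note that (12) and (13) did not use $\Sigma=I$. Strong convexity gives $\rho(v)\ge\alpha|v|^2/8$. Hence $B(\sigma^2I)^{1/2}\le(1+s)^{-r}$, where $s=\alpha\sigma^2/4$ and $r=\lfloor d/2\rfloor/4\ge2$. Among any $\lceil d/2\rceil$ coordinates, one therefore satisfies

$$
ED_i^2\le10\sigma^2\min\{1,k(1+s)^{-r}\}.
$$

By considering separately the cases $(1+s)^{r/2}\le k$ and $(1+s)^{r/2}>k$, we obtain

$$
s\min\{1,k(1+s)^{-r}\}\le\max\{k^{2/r}-1,\,2/r\}\le C\log(2k)/d.
$$

Each coordinate has variance at least $1/L$, by the Cramér–Rao inequality. The test function $x_i$ gives the stated upper bound.

Finally, take a Gaussian target with independent coordinates, $\lfloor d/2\rfloor$ of variance $1/L$ and the rest of variance $1/\alpha$. The same argument applies with $s=L\sigma^2/4$ and with $i$ among the latter coordinates. ∎

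## 7. DISCUSSION

For a log-concave target and Gaussian random-walk tries, the single function $\beta$ determines the best warm-start mixing time up to constants. The proposal covariance can be taken proportional to the target covariance, and its scale should make $\beta$ a small multiple of $\log(2k)$. With independent tries, the weight may need information that $\pi(x)$ and $\pi(y)$ do not contain. The weight (4) supplies it but is generally expensive to evaluate. The common-center sampler reaches the same order with $k$ new density evaluations, all of which can be made in parallel.

The results count iterations, so they describe parallel rather than serial cost. They assume that $\Sigma$ and $\sigma_k$ are available for tuning, and they do not identify an exact maximizer $\lambda$. Theorem 2(a) does not cover nonreversible chains, gradient-based proposals, or coordinate moves. We do not know whether the exponent 3 in Corollary 1 can be lowered to 2, the value attained by the cube.
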